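# A Short Analysis of Greedy Graph Partitioning on the Planted Partition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the planted $l$-partition model, $n$ nodes are divided into $l$ hidden groups of equal size, and edges appear independently with probability $p$ inside groups and $r<p$ between groups. Condon and Karp gave a linear-time greedy algorithm for this model. They proved that, for fixed $l$ and $\epsilon>0$ and for $p-r\ge n^{-1/2+\epsilon}$, it finds the minimum $l$-partition with probability $1-\exp(-n^{\Omega(\epsilon)})$.

We give a short proof of their theorem, for the same algorithm and the same parameters, with failure probability $\exp(-\Omega(n^{\epsilon/2}))$. One potential function reduces the greedy phase to a deterministic recurrence. The only probabilistic results assumed are the inequalities of Chebyshev and Azuma.

## 1 Introduction

An *$l$-partition* of a graph divides its $n$ nodes into $l$ groups of size $n/l$, and its *cut size* is the number of edges joining different groups. Minimizing the cut size is NP-hard already for $l=2$ [10]. Partitioning algorithms are therefore often studied on random graphs that contain an unusually small cut, as in the work of Bui et al. [4], Dyer and Frieze [9], Boppana [3], and Jerrum and Sorkin [11].

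In the *planted $l$-partition model*, each of $l$ colors is given to $n/l$ nodes. Pairs of nodes are joined independently, with probability $p$ if their colors agree and $r<p$ otherwise. The algorithm sees the graph but not the colors. Condon and Karp [7] designed the algorithm recalled in Section 3 and proved the following theorem, with the failure probability stated as $\exp(-n^{\Omega(\epsilon)})$.

**Main Theorem** *Fix an integer $l\ge2$ and a constant $\epsilon>0$. Let $0\le r<p\le1$, possibly depending on $n$, satisfy $p-r\ge n^{-1/2+\epsilon}$. With probability $1-\exp(-\Omega(n^{\epsilon/2}))$, the color classes form the unique minimum $l$-partition and Algorithm 1 outputs them. The algorithm runs in time linear in the size of the graph.*

The algorithm begins by growing two sets greedily, one pair of nodes at a time. The main difficulty is to show that the colors become unevenly distributed between these sets. Condon and Karp follow the largest imbalance of a color. They estimate its bias by Esseen's inequality and couple it to a homogeneous random walk. They then apply gambler's ruin estimates to an initial unbiased subphase and to a sequence of doubling subphases, and finally argue that the imbalance does not fall back.

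We follow instead the quantity
$$Y=\sqrt{h^2+x_1^2+\dots+x_l^2},$$
where $x_1,\dots,x_l$ are the imbalances and $h$ is a suitable scale. When the imbalances are small, $Y$ tends to rise because it is convex. When they are large, it tends to rise because the greedy choice is biased. As a result $Y$ has drift $\Omega(\min\{1,Y/h^2\})$ in *every* state, including the initial one. A single martingale bound then shows that $Y$ stays close to its accumulated drift, and the rest is deterministic. We need no normal approximation, comparison walk or hitting time. The conclusion is also stronger than in [7]: the imbalance reaches order $n^{1-\epsilon/2}$ rather than $n^{1-\epsilon}$. This reduces the analysis of the second phase to counting pairs.

Section 3 describes the algorithm, and Section 4 contains the entire proof of the Main Theorem. Section 5, which that proof does not use, obtains the same guarantee for the non-recursive variant in [7].

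## 2 Related Work

The closest earlier work is [7], which contains the only previous analysis of this algorithm known to us. Our treatment of phases 3 and 4 and of the recursion follows that paper. The pair count in phase 2 appears there as a heuristic (Section 5.1). Optimality of the planted partition is quoted there for $l=2$ from [4, 11], and we include a routine union bound for all fixed $l$. What is new here is the analysis of phase 1 and the shortcut it allows in phase 2.

Later papers recover planted partitions by other algorithms, often for wider ranges of parameters. Carson and Impagliazzo [5] study hill-climbing. Shamir and Tsur [16] allow a growing number of classes. Bollobás and Scott [2] give a linear-time algorithm for a fixed number of classes in the maximum cut version of the model. Onsjö and Watanabe [14] derive bisection algorithms from belief propagation. The spectral algorithms of McSherry [13], Vu [18], and Cole, Friedland and Reyzin [6] are analyzed through norm bounds for random matrices and perturbation of eigenspaces. Nearer to our setting, Stanton [17] analyzes a different greedy streaming rule by coupling it to Pólya urns.

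Our tools are classical. Splitting a process into drift and martingale is Doob's decomposition. Smoothing $|x|$ to $\sqrt{h^2+x^2}$ is familiar from proofs of Tanaka's formula, and extracting fair coins from integer-valued variables is familiar from local limit theorems. The principle that noise first moves a process off an unstable equilibrium, after which drift takes over, appears in work on urn models [15] and consensus dynamics [8], as well as in [7, 11].

## 3 Algorithm

We restate Algorithm 1 of [7]. Write $e(v,S)$ for the number of edges between a node $v$ and a set $S$. The *score* of $v$ against two sets $L_1,R_1$ is
$$f(v)=e(v,L_1)-e(v,R_1).$$
Put $n_1=\lceil n^{1-\epsilon/2}\rceil$ and $n_2=\lceil n/4\rceil$. Nodes are examined in a uniformly random order, and $n$ is large enough that $2n_1+2n_2<n$.

**Algorithm 1**

**Phase 1:** Start with $L_1=R_1=\emptyset$. Repeat $n_1$ times: take the next two nodes, add the one with the higher current score to $L_1$, and add the other to $R_1$. Break ties with a fair coin.

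**Phase 2:** Split each of the next $n_2$ pairs between new sets $L_2$ and $R_2$ by the same rule. Scores are still taken against $L_1,R_1$, which no longer change.

**Phase 3:** Let $W$ be the set of remaining nodes. Sort the values $e(v,L_2)$, $v\in W$, and find a widest gap between consecutive values. The nodes above the gap form $L$ and those below it form $R$.

**Phase 4:** Simultaneously for all $v\notin W$, add $v$ to $L$ if $e(v,L)/|L|>e(v,R)/|R|$, and to $R$ otherwise.

**Recursion:** Fail unless $|L|$ and $|R|$ are positive multiples of $n/l$. A side of size $n/l$ is output as a group. On a side of size $kn/l$ with $k\ge2$, run the algorithm on the induced subgraph with $k$ in place of $l$.

The four phases scan each adjacency list a bounded number of times, and phase 3 can use bucket sort. They are run at most $l-1$ times, so the total time is linear.

## 4 Analysis

Let $\Delta=p-r$. Since $\Delta\le1$, the hypothesis of the Main Theorem forces $\epsilon\le1/2$. To cover the recursive calls, Sections 4.1–4.3 assume only that $\Delta\ge\gamma n^{-1/2+\epsilon}$ for a fixed $\gamma>0$. Asymptotic notation depends only on $l,\epsilon,\gamma$, and $n$ is large. *High probability* means probability $1-\exp(-\Omega(n^{\epsilon/2}))$. We freely intersect polynomially many such events.

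Regard the coloring as fixed, and write $S^a$ for the set of nodes of color $a$ in $S$. We show that phase 1 creates a color imbalance of order $n_1$, that phase 2 raises it to order $n$, and that phases 3 and 4 then divide the graph without dividing any color. We use two scales,
$$h=n^{1/2-5\epsilon/8}\ge2\qquad\text{and}\qquad w=n^{1/2+\epsilon/4},$$
which satisfy
$$\frac{\Delta}{\sqrt{n_1}}=\Omega\Big(\frac1{h^2}\Big),\qquad \sqrt n=o\Big(\frac{n_1}{h}\Big),\qquad \frac{n_1}{h^2}\ge n^{3\epsilon/4},\qquad w=o(\Delta n_1).\tag{1}$$

**Theorem 1 (Azuma's Inequality [1, 12])** *If $M_0,\dots,M_m$ is a martingale with $|M_i-M_{i-1}|\le b$ for all $i$, then for $\lambda>0$,*
$$\mathrm{Prob}[\,|M_m-M_0|\ge\lambda\,]\le2\exp\big(-\lambda^2/(2mb^2)\big).$$

Taking $\lambda=w$ gives two standard consequences.

**(A)** Let a node $v$ of color $a$ and a set $S\not\ni v$ be determined without looking at the possible edges between them. Then $e(v,S)$ is a sum of independent indicators, so with high probability $e(v,S)=r|S|+\Delta|S^a|\pm w$.

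**(B)** Suppose that a function of a uniformly random ordering of at most $n$ nodes changes by at most 1 when two nodes are exchanged. Then with high probability it is within $w$ of its mean. To see this, reveal the ordering one position at a time. An exchange matches the completions of any two choices for the next position, so the conditional mean moves by at most 1.

### 4.1 Phase 1

The *imbalance* of color $a$ is $x_a=|L_1^a|-|R_1^a|$, twice the quantity so named in [7]. The imbalances sum to zero. The *history* after $t$ steps consists of the first $2t$ nodes, the edges among them, and the coins tossed so far. In Claims 2 and 3 we condition on an arbitrary history with $t<n_1$. The first claim shows that the greedy rule favors the color with the larger imbalance.

**Claim 2** *Suppose that the next two nodes $u,v$ have colors $a,b$, with $d=x_a-x_b\ge0$. Let $s=1$ if $u$ is added to $L_1$, and $s=-1$ otherwise. Then $Es=\Omega(\min\{1,d/h^2\})$. In particular, $Es\ge0$.*

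**Proof:** The choice is made according to the sign of
$$X=f(u)-f(v)=\big[e(u,L_1)+e(v,R_1)\big]-\big[e(u,R_1)+e(v,L_1)\big].$$
Each bracket is a sum of $2t$ indicators of mean $p$ or $r$, and all $4t$ indicators are independent. The first bracket has exactly $d$ more of mean $p$ than the second. Pairing indicators across the brackets, we write $X$ as a sum of $2t$ independent variables with values in $\{-1,0,1\}$, of which $d$ have mean $\Delta$ and the rest have mean 0.

Such a variable $\xi$ can be generated by first choosing its type. With probability $E\xi$ it is the constant 1, with probability $2\,\mathrm{Prob}[\xi=-1]$ it is a fair random sign, and otherwise it is 0. The number $J$ of variables of the first type is binomial with parameters $d,\Delta$. Given the types, $X=J+B$, where $B$ is a sum of a fixed number, at most $2n_1$, of independent fair signs. Since $B$ is symmetric,
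$$E[s\mid\text{types}]=\mathrm{Prob}[B>-J]-\mathrm{Prob}[B<-J]=\mathrm{Prob}[-J<B\le J].$$

For each integer $j\ge0$, the interval $(-j,j]$ contains $j$ integers with the parity of $B$, and no other integer of that parity is nearer to zero. So $\mathrm{Prob}[-j<B\le j]$ is the sum of the $j$ largest point probabilities of $B$. For $j=K:=\lceil2\sqrt{n_1}\rceil$ this sum is at least $1/2$, by Chebyshev's inequality. Hence
$$E[s\mid\text{types}]\ \ge\ \tfrac12\min\{1,J/K\}\ \ge\ \tfrac12\big(1-(1-1/K)^J\big).$$
Averaging over $J$ gives
$$Es\ \ge\ \tfrac12\big(1-(1-\Delta/K)^d\big)\ \ge\ \tfrac12\big(1-\exp(-d\Delta/K)\big)\ \ge\ \tfrac14\min\{1,d\Delta/K\}.$$
Finally, $\Delta/K=\Omega(1/h^2)$ by (1). □

Let $Y$ be the Euclidean length of the vector $(h,x_1,\dots,x_l)$, and let $Y'$ be its value one step later. Then $Y\ge h$ and $|Y'-Y|\le\sqrt2$, so $Y'\le2Y$.

**Claim 3** *For every history, $E[Y'-Y]=\Omega(\min\{1,Y/h^2\})$.*

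**Proof:** A pair of like-colored nodes leaves $Y$ unchanged. For any other pair, name its nodes so that $d\ge0$, in the notation of Claim 2. The step adds $s$ to $x_a$ and $-s$ to $x_b$, so $Y'^2=Y^2+2sd+2$. Put $Z=Y+sd/Y$. Since $d^2\le2(x_a^2+x_b^2)\le2(Y^2-h^2)$,
$$Y'^2-Z^2=2-d^2/Y^2\ge2h^2/Y^2.$$
Thus $|Z|<Y'$, and $0<Y'+Z\le4Y$. Dividing by $Y'+Z$ gives
$$Y'-Y\ \ge\ \frac{sd}{Y}+\frac{h^2}{2Y^3}.\tag{2}$$
By Claim 2, both terms on the right have nonnegative expectation for every pair.

It therefore suffices to prove the bound for one pair of colors that is drawn with probability $\Omega(1)$. Take distinct colors of largest and smallest imbalance. They are drawn with probability $\Omega(1)$ because only $o(n)$ nodes have been examined. For these colors,
$$d\ \ge\ \max_a|x_a|\ \ge\ \sqrt{(Y^2-h^2)/l}.\tag{3}$$
If $Y\le2h$, the second term in (2) is at least $Y/(32h^2)$. If $Y>2h$, then $d=\Omega(Y)$, and by Claim 2 the first term has expectation $\Omega(\min\{1,Y/h^2\})$. □

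The next lemma turns this drift into growth.

**Lemma 4** *Let $c>0$ be a constant and let $n_1/2\le N\le n_1$. Let $Y_0,\dots,Y_N$ be a process, with $Y_t$ determined by the history at time $t$, such that $Y_t\ge h$ and $|Y_{t+1}-Y_t|\le2$. Write $\delta_t$ for the expectation of $Y_{t+1}-Y_t$ given that history. If with high probability*
$$\delta_t\ge c\min\{1,Y_t/h^2\}\quad\text{for all }t<N,$$
*then with high probability $Y_N=\Omega(n_1)$.*

**Proof:** Let $A_t=Y_0+\delta_0+\dots+\delta_{t-1}$. Then $Y_t-A_t$ is a martingale that starts at zero and moves by at most 4 per step. By Theorem 1,
$$|Y_t-A_t|\le\sqrt n\quad\text{for all }t\le N,$$
except with probability at most $2n_1\exp(-n/(32n_1))=\exp(-\Omega(n^{\epsilon/2}))$. Fix an outcome for which this bound and the drift bound hold. Then $A_t$ is increasing. Put $T=\lfloor N/3\rfloor$.

Every $\delta_t$ is at least $c/h$, so $A_T\ge cT/h\ge2\sqrt n$ by (1). From time $T$ on we therefore have $Y_t\ge A_t/2$, and so
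$$A_{t+1}\ \ge\ A_t+\tfrac c2\min\{1,A_t/h^2\}.$$
If $A_{2T}$ were less than $h^2$, this recurrence and (1) would give
$$h^2>A_{2T}\ge\big(1+c/(2h^2)\big)^T=\exp(\Omega(n^{3\epsilon/4})),$$
which is false. Hence $A_t$ gains at least $c/2$ in each step after time $2T$, and $Y_N\ge A_N/2\ge cT/4$. □

**Theorem 5** *With high probability, the largest and smallest imbalances differ by $\Omega(n_1)$ when phase 1 ends.*

**Proof:** By Claim 3 and Lemma 4, the final value of $Y$ is $\Omega(n_1)$ with high probability. Now use (3) and $h=o(n_1)$. □

### 4.2 Phase 2

An imbalance of order $n_1$ outweighs the noise in every score, so it remains only to count pairs.

**Theorem 6** *With high probability, there are colors $a,b$ with $|L_2^a|-|L_2^b|=\Omega(n)$.*

**Proof:** Condition on a history of phase 1 that satisfies Theorem 5. The sorted list of imbalances has a gap of width $\Omega(n_1)$. Call the $k$ colors below this gap *low* and the others *high*, where $1\le k<l$.

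By (A), with high probability every node $v$ of phase 2 has score $\Delta x_a\pm2w$, where $a$ is its color. Since $w=o(\Delta n_1)$, every high node then outscores every low node. So the number of low nodes in $L_2$ equals the number of pairs in which both nodes are low.

A fraction $k/l+o(1)$ of the nodes left by phase 1 are low. By (B), with high probability the number of such pairs is $(k/l)^2n_2+o(n)$. Some low color therefore has at most $kn_2/l^2+o(n)$ nodes in $L_2$. On the other hand, some color has at least $n_2/l\ge(k+1)n_2/l^2$ nodes there. □

### 4.3 Phases 3 and 4

**Theorem 7** *With high probability, $L$ and $R$ are nonempty unions of color classes when phase 4 ends.*

**Proof:** We have $|W|=n/2-o(n)$. The sets $W^a$ depend only on the ordering, and $L_2$ is built without looking at any edge that meets $W$. So (B) and (A) show that, with high probability, for all colors $a,b$:

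(i) $|W^a|=|W|/l\pm w$;

(ii) every $v\in W^a$ has $e(v,L_2)=rn_2+\Delta|L_2^a|\pm w$;

(iii) every $v\notin W$ of color $a$ has $e(v,W^b)=p|W^b|\pm w$ if $b=a$, and $e(v,W^b)=r|W^b|\pm w$ otherwise.

Assume these statements and the conclusion of Theorem 6. The rest of the argument is deterministic.

By (ii), the values sorted in phase 3 lie in $l$ intervals of length $2w$, one for each color. Every color occurs in $W$, so by Theorem 6 the values span a range of length $\Omega(\Delta n)$. Since $w=o(\Delta n)$, the widest gap exceeds $2w$, and so it cannot separate two nodes of one color. Thus phase 3 produces two nonempty sides, each a union of sets $W^b$.

Now let $v\notin W$ have color $a$. By (i) and (iii), its edge density to the side containing $W^a$ is at least $r+\Delta/l-o(\Delta)$, and its density to the other side is at most $r+o(\Delta)$. Phase 4 therefore places $v$ with its own color. □

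### 4.4 Optimality and Recursion

**Lemma 8** *If $\Delta\ge n^{-1/2+\epsilon}$, then with high probability the color classes form the unique minimum $l$-partition.*

**Proof:** Consider any other $l$-partition $P$. For each color, choose as its *home* a group of $P$ containing at least $n/l^2$ of its nodes. Let $m$ be the number of nodes outside the home of their color. Groups and color classes have equal size, so $m\ge1$.

The partition $P$ separates $k\ge mn/l^2$ like-colored pairs. All $l$-partitions separate equally many pairs, so $P$ keeps together exactly $k$ pairs of unlike colors. Its cut size minus the planted cut size is therefore a signed sum of $2k$ independent indicators, with mean $k\Delta$. By Theorem 1, this sum is nonpositive with probability at most $2\exp(-k\Delta^2/4)$.

The homes, together with the $m$ displaced nodes and their groups, determine $P$. So the total failure probability is at most
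$$\sum_{m\ge1}l^l(nl)^m\cdot2\exp\big(-mn^{2\epsilon}/(4l^2)\big)=\exp(-\Omega(n^{2\epsilon})).\qquad\square$$

**Proof of the Main Theorem:** For each set of $k\ge2$ colors, draw in advance the ordering and coins to be used if the algorithm is called on the subgraph induced by those colors. Without any conditioning, that subgraph is a planted $k$-partition graph on $n'=kn/l$ nodes, and $\Delta\ge l^{-1/2}(n')^{-1/2+\epsilon}$. So Theorem 7 applies to it.

There are fewer than $2^l$ such subgraphs, so with high probability the conclusion of Theorem 7 holds for all of them. Every call then divides its colors into two nonempty sets, and the recursion ends with the color classes. By Lemma 8, with high probability these form the unique minimum $l$-partition. The running time was bounded in Section 3. □

## 5 The Non-Recursive Algorithm

### 5.1 Algorithm

Algorithm 2 of [7] separates all colors at once. Its phases 1 and 2 are those of Algorithm 1. Phase 3 cuts the sorted values $e(v,L_2)$ at the $l-1$ widest gaps, dividing $W$ into $l$ groups. Phase 4 simultaneously adds each node outside $W$ to a group in which it has the most neighbors.

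### 5.2 Analysis of Algorithm 2

**Theorem 9** *The Main Theorem holds, under the same hypotheses, with Algorithm 2 in place of Algorithm 1.*

We need every two imbalances to move apart. Fix distinct colors $a,b$, let $y=x_a-x_b$, and let $\eta$ be the change in $y$ at the next step of phase 1.

**Claim 10** *Condition on a history of $t$ steps, $\lfloor n_1/2\rfloor\le t<n_1$, in which every color has occurred $2t/l\pm\sqrt n$ times. If $y\ge0$, then*
$$E\eta\ \ge\ \Omega(\min\{1,y/h^2\})-O(\sqrt n/n_1).$$

**Proof:** Let $\psi(a,g)$ be the value of $Es$ when $u,v$ have colors $a,g$. Each ordered pair of colors is drawn with probability $1/l^2+O(n^{-1/2})$, so
$$E\eta=\frac2{l^2}\sum_g\big(\psi(a,g)-\psi(b,g)\big)+O(n^{-1/2}).$$
Since $\psi(b,b)=0$, the term $g=b$ is $\Omega(\min\{1,y/h^2\})$ by Claim 2. It remains to bound every term below by $-O(\sqrt n/n_1)$.

Fix the color $g$ of $v$. For $0\le i,j\le t$, let $F(i,j)$ be the value of $Es$ if $u$ is joined with probability $p$ to each of $i$ nodes of $L_1$ and $j$ nodes of $R_1$, and with probability $r$ to the others. Then $\psi(a,g)=F(|L_1^a|,|R_1^a|)$, and likewise for $b$. The function $F$ is nondecreasing in $i$ and nonincreasing in $j$.

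Put $\nu_q=q(1-q)$. Raising both $i$ and $j$ by one changes a single symmetric summand of $X$: the probability of each of its values $\pm1$ goes from $\nu_r$ to $\nu_p$. If $U$ is the rest of $X$, then
$$F(i+1,j+1)-F(i,j)=(\nu_p-\nu_r)\big(\mathrm{Prob}[U=-1]-\mathrm{Prob}[U=1]\big).$$
We claim that this is $O(1/n_1)$ in absolute value, and may assume $\nu_p+\nu_r>0$. The variable $U$ is a signed sum of independent indicators. Those involving $v$ alone show that its variance $\sigma^2$ is $\Omega(n_1(\nu_p+\nu_r))$. The characteristic function of an indicator of mean $q$ has squared modulus $1-2\nu_q(1-\cos\theta)$, so that of $U$ has modulus at most $\exp(-\sigma^2(1-\cos\theta))$. Fourier inversion now gives the required bound:
$$\big|\mathrm{Prob}[U=-1]-\mathrm{Prob}[U=1]\big|\le\frac2\pi\int_0^\pi\sin\theta\,\exp\big(-\sigma^2(1-\cos\theta)\big)\,d\theta\le\frac1{\sigma^2}.$$

Finally, put $\alpha=|L_1^a|-|L_1^b|$ and $\beta=|R_1^a|-|R_1^b|$. Then $\alpha-\beta=y\ge0$ and $|\alpha+\beta|\le2\sqrt n$. Let $k$ be the point of $[\beta,\alpha]$ nearest to zero. It is an integer with $|k|\le\sqrt n$. It lies between $0$ and $\alpha$, and also between $0$ and $\beta$, so the arguments of $F$ below are in $[0,t]$. Monotonicity and $|k|$ diagonal steps give
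$$\psi(a,g)\ \ge\ F(|L_1^b|+k,\,|R_1^b|+k)\ \ge\ \psi(b,g)-O(\sqrt n/n_1).\qquad\square$$

**Proof of Theorem 9:** With high probability the color counts satisfy the hypothesis of Claim 10 throughout phase 1. This follows from the argument for (B), with $\lambda=\sqrt n$ and at most $2n_1$ positions revealed.

Now let $Y=\sqrt{h^2+y^2}$, which changes by at most 2 per step. We have $Y'^2-(Y+y\eta/Y)^2=\eta^2h^2/Y^2$, so as in (2),
$$Y'-Y\ \ge\ \frac{y\eta}{Y}+\frac{\eta^2h^2}{4Y^3}.$$
Here $E\eta^2=\Omega(1)$, because $|\eta|=2$ when the colors $a,b$ are drawn. Apply Claim 10, exchanging $a$ and $b$ if $y<0$. Distinguishing $Y\le2h$ from $Y>2h$ as in Claim 3 gives
$$E[Y'-Y]\ \ge\ \Omega(\min\{1,Y/h^2\})-O(\sqrt n/n_1).$$
The minimum is at least $1/h$, and the error is $o(1/h)$ by (1). So Lemma 4 applies to the last $\lceil n_1/2\rceil$ steps of phase 1. It shows that, with high probability, every two imbalances end $\Omega(n_1)$ apart.

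The count in Theorem 6 now holds for every $k$: with high probability the $k$ lowest colors together have $(k/l)^2n_2+o(n)$ nodes in $L_2$. The $k$th lowest therefore has $(2k-1)n_2/l^2+o(n)$. Assume also (i)–(iii) from the proof of Theorem 7. The intervals in (ii) are then pairwise $\Omega(\Delta n)$ apart, so phase 3 produces exactly the sets $W^a$. By (i) and (iii), a node outside $W$ has $p|W|/l\pm2w$ neighbors in the set of its own color and $r|W|/l\pm2w$ in each other set, so phase 4 places it correctly. Optimality follows from Lemma 8, and the running time is linear as before. □

## 6 Future Work

Our proofs assume a fixed number of equal-sized classes, as do those of [7]. Condon and Karp also ask about unequal classes, and about a greedy rule that places one node at a time. Lemma 4 uses nothing about the placement rule beyond bounded steps and a drift estimate. It is natural to ask whether a potential with the same drift exists for the one-node rule, where the two sides need not have equal size.
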